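\documentclass[11pt]{article}
\usepackage[reqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\wT}{\widetilde T}

\begin{document}

\title{\bf One-side boundary observability of nonautonomous quasilinear
wave equations across instants of impedance matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A 1-D quasilinear wave equation $u_{tt}-c^2u_{xx}=f$ with smooth
time-dependent coefficients is observed at $x=0$, for longer than one round
trip, and is damped by $u_x+\beta u_t=\bar h$ at $x=L$. The known
observability theorems exclude matching times, at which $\beta c=1$. We prove
that small $C^m$ solutions, $m\ge2$, are still determined by the observation if
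\[
c_t\big((2m-1)c_t+cc_x+cf_{u_t}-f_{u_x}\big)>0\qquad\text{at }x=L,\ u\equiv0,
\]
at every matching time. If, in addition, the initial time is not a matching
time, an observability inequality holds with a loss of one derivative. The loss
is optimal when a matching time occurs during the first passage from $x=0$ to
$x=L$. If the first matching time lies inside this passage and satisfies the
opposite strict inequality, there is a one-parameter family of invisible $C^m$
solutions. When all round trips are finite and the incident wave is genuinely
nonlinear at the matching times, the displayed condition is necessary and
sufficient for local uniqueness from every initial time.
\end{abstract}

{\bf 2020 Mathematics Subject Classification:}\quad 35L72, 93B07, 35A02

\section{Introduction}

Consider, for $0\le x\le L$, the wave equation
\begin{equation}\label{eq}
u_{tt}-c^2(t,x,u,u_x,u_t)u_{xx}=f(t,x,u,u_x,u_t).
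\end{equation}
Throughout, $c>0$ and $f$ are $C^\infty$ functions of $(t,x,U)$, where
$U=(u,v,w)=(u,u_x,u_t)$, and $f(t,x,0)\equiv0$. We put $c_0(t,x)=c(t,x,0)$.
The left end carries any one of the conditions
\begin{equation}\label{bc0}
x=0:\quad u=h(t),\quad u_x=h(t),\quad u_x-\alpha_0u=h(t)
\quad\text{or}\quad u_x-\beta_0u_t=h(t),
\end{equation}
and the right end carries a damper,
\begin{equation}\label{bcL}
x=L:\quad u_x+\beta u_t=\bar h(t),
\end{equation}
with constants $\alpha_0,\beta_0,\beta>0$. The functions $h,\bar h$ are known,
and the initial state
\begin{equation}\label{ic}
t=t_0:\quad (u,u_t)=(\varphi(x),\psi(x))
\end{equation}
is to be recovered.

On $[t_0,t_0+T]$ one observes $k=u_x(\cdot,0)$ in the first case of
\eqref{bc0}, and $k=u(\cdot,0)$ in the other cases. Knowing $(h,k)$ is the same
as knowing $(a,b)=(u,u_x)|_{x=0}$, so we measure the available information by
\[
N_j(u)=\|a\|_{C^j}+\|b\|_{C^{j-1}}+\|\bar h\|_{C^{j-1}} .
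\]
The norms are taken on $[t_0,t_0+T]$, and are H\"older norms if $j$ is not an
integer. Let $R=[t_0,t_0+T]\times[0,L]$. We say that \emph{local uniqueness
holds in $C^m$} if any two solutions which are sufficiently small in $C^m(R)$
and have the same $h,\bar h,k$ have the same initial data.

Extending Li's theorem for autonomous equations \cite{Li,Libook}, Guo and Wang
\cite[Theorem 4.2]{GW} proved local uniqueness in $C^2$, together with the
inequality $\|(\varphi,\psi)\|_{C^2\times C^1}\le CN_2(u)$. They assume that
$\int_{t_0}^{t_0+T}\min_xc_0\,dt>2L$ and that
\begin{equation}\label{rho}
\rho(t):=1-\beta c_0(t,L)
\end{equation}
has no zero in $[t_0,t_0+T]$. Up to a nonvanishing factor, $\rho$ is the
reflection coefficient of the damper. We call its zeros \emph{matching times}.
For an autonomous equation the hypothesis $\rho\ne0$ discards a single value of
$\beta$. When the speed depends on time it discards a whole interval of values,
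and it typically fails only at isolated instants. This suggests the question of
the present paper: \emph{can information escape through a boundary which is
transparent for one instant only?}

Permanent matching has been studied for linear problems. It is the simplest
source of the disappearing solutions of Majda \cite{Majda}. After time reversal
it becomes a mixed problem whose oblique derivative is characteristic at all
times, as in Lomovtsev and Ustilko \cite{LU}. For linear autonomous first order
systems, Hu and Olive \cite{HO} showed that exact controllability requires a
boundary coupling of full row rank. Minimal control times for constant couplings
of deficient rank are studied in \cite{HOsurvey,HOX}. Coron, Hu, Olive and Shang
\cite{CHOS} allow an arbitrary time-dependent reflection, but their subject is
finite-time stabilization, for which the reflection need not be inverted. We
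know of no observability theorem in which the reflection coefficient passes
through zero.

The answer depends on the regularity of the solutions. Define
\begin{equation}\label{gamma}
\gamma(t,x)=\frac{cf_w-f_v-c_t+cc_x}{2c}\bigg|_{U=0},\qquad
\gamma(t)=\gamma(t,L).
\end{equation}
A matching time $t_*$ is \emph{simple} if $\rho'(t_*)\ne0$. Its \emph{index} is
then
\begin{equation}\label{kappa}
\kappa=\frac{\gamma(t_*)}{\rho'(t_*)}
=\frac12+\frac{f_v-cf_w-cc_x}{2c_t}\bigg|_{(t_*,L,0)} .
\end{equation}
We call $t_*$ \emph{$m$-admissible} if it is simple and $\kappa<m$.
Equivalently, $\rho'(m\rho'-\gamma)>0$ at $t_*$, that is,
\begin{equation}\label{adm}
c_t\big((2m-1)c_t+cc_x+cf_w-f_v\big)>0\qquad\text{at }(t_*,L,0).
\end{equation}
Let $t_1$ be the time at which the curve $dx/dt=c_0$ issuing from $(t_0,0)$
reaches $x=L$. Let $t_2$ be the time at which the curve $dx/dt=-c_0$ issuing
from $(t_1,L)$ reaches $x=0$. These times may be infinite. The integral
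condition of \cite{GW} implies $t_0+T>t_2$. We prove the following.

\begin{enumerate}
\item If $t_0+T>t_2$ and all matching times in $[t_0,t_1]$ are $m$-admissible,
local uniqueness holds in $C^m$. If also $\rho(t_0)\ne0$, small solutions
satisfy $\|(\varphi,\psi)\|_{C^m\times C^{m-1}}\le CN_{m+1}(u)$
(Theorem \ref{obs}). If $(t_0,t_1]$ contains a matching time, $m+1$ cannot be
lowered (Theorem \ref{loss}).
\item If the first matching time in $[t_0,t_0+T)$ lies in $(t_0,t_1]$ and is
simple with $\kappa>m$, there is a one-parameter family of small $C^m$ solutions
with $h=\bar h=k=0$ (Theorem \ref{invisible}).
\item Suppose that $t_2<\infty$ for every $t_0$, and that $c_v-cc_w\ne0$ at
$(t_*,L,0)$ for every matching time $t_*$. Then local uniqueness in $C^m$ holds
from every initial time, for $T$ large, if and only if every matching time
satisfies \eqref{adm} (Theorem \ref{criterion}). No assumption is made here on
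the zero set of $\rho$.
\end{enumerate}

As in \cite{Li,GW}, we solve the equation first in the $x$-direction and then
backward in time. The new difficulty is that the backward problem is ill posed
at a matching time, and that in the quasilinear case this time moves with the
solution. We reduce \eqref{bcL} to a singular differential equation for
$u(t,L)$ whose right-hand side is one derivative smoother than $u_t$ and $u_x$.
The reduction combines Laplace's classical factorization of a hyperbolic
operator with the change of unknown of Lax \cite{Lax}. That a power-like
solution makes uniqueness depend on the smoothness class is familiar for
Fuchsian equations \cite{BG} and for Volterra equations of the third kind
\cite{Vainikko,AYB}. Lower order terms are removed by a compactness-uniqueness
argument, as in \cite{RT}.

Section 2 presents an explicit example. Section 3 recalls the semiglobal theory
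and proves the gain of one derivative. Sections 4 and 5 contain the positive and
the negative results, and Section 6 collects some remarks. Everywhere $m\ge2$ is
an integer, and $C$ stands for constants that do not depend on the solution.

\section{Features of one-side observability at a matching time}

Take $L=\beta=1$, $t_0<0$, $\kappa>2$, and consider
\begin{equation}\label{example}
u_{tt}-e^{2t}u_{xx}=(1-2\kappa e^t)u_t-\kappa^2e^{2t}u .
\end{equation}
The only matching time is $t_*=0$, and its index is $\kappa$. For every
$Y\in C^2$, the rightward wave $u=e^{-\kappa x}Y(x-e^t)$ solves
\eqref{example}. It satisfies $u_x+u_t=0$ at $x=1$ exactly when
$\xi Y'(\xi)=\kappa Y(\xi)$ for $\xi=1-e^t$. Hence
\[
u=e^{-\kappa x}\,(x-e^t)_+^{\kappa}
\]
is a nonzero solution which vanishes near $x=0$ at all times and vanishes
identically for $t\ge0$. It belongs to $C^m$ exactly when $m<\kappa$.

For $t<0$ the damper does reflect this wave. However, the medium also scatters
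it backward, at the rate $\gamma$, and the two leftward waves cancel. For the
general equation, cancellation means to leading order that $y(t)=u(t,L)$ solves
\begin{equation}\label{model}
\rho(t)y'=\gamma(t)y .
\end{equation}
If $\rho$ has no zero, a solution of \eqref{model} which vanishes at late times
vanishes identically. At a simple zero it can branch off backward like
$(t_*-t)_+^\kappa$. The following sections make this heuristic rigorous.

The phenomenon occurs for the damped string $u_{tt}-c^2(t)u_{xx}+\mu u_t=0$,
$\mu\ge0$, where
\[
\kappa=\frac12+\frac{\mu\,c(t_*)}{2c'(t_*)} .
\]
If $\mu=0$ or $c'(t_*)<0$, a simple matching time is $2$-admissible. If the
speed increases slowly through $1/\beta$, so that $0<3c'(t_*)<\mu c(t_*)$, then
$\kappa>2$, and there are invisible classical solutions starting shortly before
$t_*$.

\section{Semiglobal $C^m$ solutions and the reflected wave}

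Fix a compact time interval $I$. On its subintervals we use three problems:
\begin{itemize}
\item[(F)] the forward mixed problem with \eqref{bc0} and \eqref{bcL};
\item[(B)] the backward mixed problem with $u$ prescribed at both ends, or, if
$\rho$ has no zero in $I$, with $u$ prescribed at $x=0$ and \eqref{bcL} at $x=L$;
\item[(S)] the sidewise Cauchy problem with $(u,u_x)$ prescribed at one end, on
its maximum determinate domain.
\end{itemize}
Data which prescribe $u$ are measured in $C^m$. Data which involve first
derivatives of $u$ are measured in $C^{m-1}$.

\begin{lem}[Semiglobal solutions]\label{semi}
For sufficiently small data, compatible to order $m$, each of {\rm(F), (B), (S)}
for \eqref{eq} has a unique $C^m$ solution, and $\|u\|_{C^m}$ is at most $C$
times the norm of the data. The constants are uniform over the subintervals of
$I$. The solution is $C^\infty$ if the data are $C^\infty$ and compatible to all
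orders.

For a linear equation
\begin{equation}\label{lin}
z_{tt}-\hat c^2z_{xx}=A_0z+A_1z_x+A_2z_t,\qquad 0<\hat c\in C^1,\quad A_i\in C^0,
\end{equation}
solutions in $W^{2,\infty}$ satisfy the same estimates with $1$ in place of $m$,
with the usual domains of dependence. If the coefficients of \eqref{lin} are
smooth, the first assertion holds without smallness, and a source term
contributes its $C^{m-1}$ norm to the estimate.
\end{lem}

This is the standard theory of characteristics. For $m=2$ see
\cite[Section 3]{GW} and \cite{Wang,Libook}; higher regularity follows by
differentiating the equation and the boundary conditions in $t$.

We shall use repeatedly that the difference $z=u-\tilde u$ of two $C^2$
solutions of \eqref{eq} solves \eqref{lin} with $\hat c=c(t,x,U)$. Indeed,
\begin{equation}\label{diff}
z_{tt}-c^2(U)z_{xx}=f(U)-f(\tilde U)+\big(c^2(U)-c^2(\tilde U)\big)\tilde u_{xx}.
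\end{equation}
If both solutions are small in $C^2$, then $\hat c$ is close to $c_0$ in $C^1$,
and $(A_0,A_1,A_2)$ is uniformly close to $(f_u,f_v,f_w)|_{U=0}$.

Let $\mathcal L$ be the linearization of \eqref{eq} at $u=0$, and put
$D^0_\pm=\partial_t\pm c_0\partial_x$. We have
$D_-^0D_+^0=\partial_t^2-c_0^2\partial_x^2+(D^0_-c_0)\partial_x$. Expressing
$\partial_t$ and $\partial_x$ through $D^0_\pm$, we obtain Laplace's
factorization
\begin{equation}\label{laplace}
\mathcal L=(D^0_--\alpha_1)(D^0_+-\gamma)-\alpha_2 ,
\end{equation}
with $\gamma$ given by \eqref{gamma} and smooth functions $\alpha_i(t,x)$.

We need a nonlinear form of \eqref{laplace}. Near $U=0$, with $(t,x,u)$ as
parameters, define Riemann invariants $r,s$ by
\[
r_v=cr_w,\qquad s_v=-cs_w,\qquad r=s=w\ \text{ for }v=0,
\]
and put $W=r-\gamma u$. Let $O(|U|^2)$ denote any smooth function of $(t,x,U)$
which vanishes to second order at $U=0$. Then
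\[
W=w+c_0v-\gamma u+O(|U|^2),\qquad s=w-c_0v+O(|U|^2),
\]
so $(u,W,s)$ are coordinates near $U=0$. Along a small $C^2$ solution write
$D_\pm=\partial_t\pm c(t,x,U)\partial_x$. Equation \eqref{eq} says that
$D_\mp w\pm cD_\mp v=f$. Consequently
\begin{equation}\label{system}
D_-W=G,\qquad D_+s=F,\qquad D_-u=s+O(|U|^2),
\end{equation}
where $F,G$ are smooth functions of $(t,x,U)$ which vanish at $U=0$. By
\eqref{laplace}, the linear part of $G$ does not contain $s$:
\begin{equation}\label{G}
G=\alpha_1W+\alpha_2u+O(|U|^2).
\end{equation}
Along a $C^m$ solution, $W$ is a priori only $C^{m-1}$. The next lemma improves
this.

\begin{lem}[Gain of one derivative]\label{gain}
Let $u$ solve \eqref{eq} on $\Sigma=[t',t'']\times[0,L]$, where
$[t',t'']\subset I$, with $\|u\|_{C^m(\Sigma)}$ sufficiently small. Suppose that
$M:=\|u(\cdot,0)\|_{C^{m+1}}+\|u_x(\cdot,0)\|_{C^m}\le1$. Let $\Omega$ be the
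set of points of $\Sigma$ whose leftward characteristic reaches $x=0$ no later
than $t''$. Then $W\in C^m(\Omega)$ and
\[
\|W\|_{C^m(\Omega)}\le C\big(M+\|u\|_{C^{m-1}(\Sigma)}\big),
\]
with $C$ independent of $t'$ and $t''$.
\end{lem}

\begin{proof}
In this proof, $c$ and $G$ are regarded as functions of $(t,x,u,W,s)$. Let $Z$
be the total $x$-derivative of $W$. Integrate $D_-W=G$ along characteristics and
differentiate with respect to the starting point. This shows, also for $m=2$,
that $Z$ is $C^1$ along the leftward characteristics, with
\[
D_-Z=(c_x+c_uv+c_WZ+c_ss_x)Z+G_x+G_uv+G_WZ+G_ss_x .
\]
Write $\equiv$ for equality modulo smooth functions of $(t,x,U,Z)$ which vanish
at $(U,Z)=0$. Since $2cs_x=F-D_-s$, we have
\[
D_-Z\equiv-\frac{c_sZ+G_s}{2c}\,D_-s,\qquad\text{hence}\qquad
D_-(\sqrt c\,Z)\equiv-\frac{G_s}{2\sqrt c}\,D_-s .
\]
Let $H$ be the primitive of $G_s/(2\sqrt c)$ in $s$ which vanishes at $s=0$. By
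\eqref{G}, $H=O(|U|^2)$. Then $V_0=\sqrt c\,Z+H$ satisfies
$D_-V_0=Q_0(t,x,u,W,s,V_0)$, where $Q_0$ is smooth and $Q_0(t,x,0)=0$. Put
$\gamma_1=\partial_sQ_0(t,x,0)$ and $V=V_0-\gamma_1u$. By the last identity in
\eqref{system},
\begin{equation}\label{V}
D_-V=Q(t,x,U,V),\qquad Q(t,x,U,0)=\alpha_3W+\alpha_4u+O(|U|^2),
\end{equation}
with smooth $Q$ and $\alpha_i(t,x)$.

Let $K=M+\|u\|_{C^{m-1}(\Sigma)}$. When at most $m-1$ derivatives fall on a
product of two components of $U$, one of the two receives at most $m-2$.
Therefore
\begin{equation}\label{quad}
\|O(|U|^2)\|_{C^{m-1}}\le C\|u\|_{C^{m-1}}\|u\|_{C^m}\le CK .
\end{equation}
On $x=0$ we have $\|U\|_{C^m}\le CM$ and $cZ=dW/dt-G$. So the traces of $W$ and
$V$ are bounded by $CM$ in $C^{m-1}$.

The field $D_-$ is bounded in $C^{m-1}$ and is transversal to $x=0$. Thus, if
$D_-\phi=A\phi+B$ and $A$ is bounded in $C^{m-1}$, integration along
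characteristics gives
\begin{equation}\label{transport}
\|\phi\|_{C^{m-1}(\Omega)}\le
C\big(\|\phi(\cdot,0)\|_{C^{m-1}}+\|B\|_{C^{m-1}(\Omega)}\big).
\end{equation}
By \eqref{G} and \eqref{quad}, it follows that $\|W\|_{C^{m-1}(\Omega)}\le CK$.

Next, $V$ is a bounded solution of the ordinary differential equation
\eqref{V}, whose right-hand side and initial values are bounded in $C^{m-1}$.
By differentiable dependence on parameters, $V$ belongs to $C^{m-1}(\Omega)$ and
is bounded there. We can therefore write $Q(t,x,U,V)=AV+Q(t,x,U,0)$ with $A$
bounded in $C^{m-1}$. Now \eqref{V}--\eqref{transport} give
$\|V\|_{C^{m-1}(\Omega)}\le CK$. Finally, the two first derivatives of $W$ are
$Z=(V+\gamma_1u-H)/\sqrt c$ and $cZ+G$. Both are bounded by $CK$ in
$C^{m-1}(\Omega)$.
\end{proof}

Let $y(t)=u(t,L)$, and let $\omega(t)$ be the value of $W$ along the solution at
$(t,L)$. Since $W(t,x,u,v,w)$ is strictly increasing in $v$, for small $U$ and
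$\bar h$ the condition \eqref{bcL} is equivalent to
\begin{equation}\label{ode}
P(t,y,y',\bar h)=\omega(t),
\end{equation}
where
\begin{equation}\label{P}
P(t,y,p,q):=W(t,L,y,q-\beta p,p)
=\rho(t)p-\gamma(t)y+c_0(t,L)q+O(y^2+p^2+q^2).
\end{equation}
This is the exact form of \eqref{model}.

\section{One-side observability across matching times}

Suppose that
\begin{equation}\label{hyp}
t_0+T>t_2,\quad\text{and every matching time in $[t_0,t_1]$ is $m$-admissible.}
\end{equation}
These matching times are simple, hence finite in number. Fix $\wT>t_1$ so close
to $t_1$ that $\rho\ne0$ on $(t_1,\wT]$ and that the curve $dx/dt=-c_0$ from
$(\wT,L)$ reaches $x=0$ before $t_0+T$. Put $J=[t_0,\wT]$. For every $C^1$ speed
close to $c_0$, the maximum determinate domain of the side $x=0$ of $R$ then
contains a strip around $t=\wT$. Moreover, every leftward characteristic from
$J\times[0,L]$ reaches this side.

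\begin{lem}\label{uc}
Assume \eqref{hyp}. Let $\hat c$ be sufficiently close to $c_0$ in $C^1(R)$, and
let $(A_1,A_2)$ be sufficiently close to $(f_v,f_w)|_{U=0}$ in $C^0(R)$. If
$z\in W^{m,\infty}(R)$ solves \eqref{lin}, with $z=z_x=0$ on $x=0$ and
$z_x+\beta z_t=0$ on $x=L$, then $z=0$.
\end{lem}

\begin{proof}
Put
\[
\hat D_\pm=\partial_t\pm\hat c\partial_x,\qquad
\hat\rho=1-\beta\hat c(\cdot,L),\qquad
\hat\gamma=\frac{\hat cA_2-A_1-\hat D_-\hat c}{2\hat c}.
\]
By compactness of $J$, we have $\hat\rho'(m\hat\rho'-\hat\gamma(\cdot,L))>0$ at
every zero of $\hat\rho$ in $J$.

By (S), $z$ vanishes near $t=\wT$, and by (F) it vanishes at all later times.
Let $\bar t<\wT$ be the least time such that $z=0$ for $t\ge\bar t$, and suppose
that $\bar t>t_0$. For small $\tau>0$ let
\[
\eta(\tau)=z(\bar t-\tau,L),\qquad M(\tau)=\max_{[0,\tau]}|\eta'| .
\]
By (B), we have $|z_t|+|z_x|\le CM(\tau)$ and $|z|\le C\tau M(\tau)$ for
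$t\ge\bar t-\tau$.

Let $\bar\gamma=\hat\gamma(\bar t,L)$ and $\hat W=\hat D_+z-\bar\gamma z$. The
computation leading to \eqref{laplace} gives
\[
\hat D_-\hat W=(\hat\gamma-\bar\gamma)\hat D_-z+B_1\hat W+B_2z
\]
with continuous $B_1,B_2$. Since $\hat W$ is Lipschitz and the right-hand side
is continuous, this identity holds along every leftward characteristic. We
integrate it from $(\bar t-\tau,L)$ up to the time $\bar t$, where $\hat W=0$.
On this arc $\hat\gamma-\bar\gamma=o(1)$ as $\tau\to0$. Gronwall's lemma and the
boundary condition yield
\begin{equation}\label{small}
\big|\hat\rho(\bar t-\tau)\eta'(\tau)+\bar\gamma\eta(\tau)\big|
=|\hat W(\bar t-\tau,L)|\le o(\tau)M(\tau).
\end{equation}

If $\hat\rho(\bar t)\ne0$, it follows that $M(\tau)\le C\tau M(\tau)$, so
$M(\tau)=0$ for small $\tau$.

If $\hat\rho(\bar t)=0$, then $\bar\kappa=\bar\gamma/\hat\rho'(\bar t)<m$. The
number $S=\sup_{0<\tau\le\delta}\tau^{1-m}|\eta'(\tau)|$ is finite, because
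$z\in W^{m,\infty}$ vanishes for $t\ge\bar t$. By \eqref{small},
\[
|\tau\eta'-\bar\kappa\eta|\le\eps_\delta S\tau^m\quad(0<\tau\le\delta),
\qquad\text{where }\eps_\delta\to0\text{ as }\delta\to0 .
\]
Since $\tau^{-\bar\kappa}\eta\to0$ as $\tau\to0$, we may integrate
$(\tau^{-\bar\kappa}\eta)'$ from $0$. We get
$|\eta|\le\eps_\delta S\tau^m/(m-\bar\kappa)$, and then
\[
S\le\eps_\delta\Big(1+\frac{|\bar\kappa|}{m-\bar\kappa}\Big)S .
\]
Thus $S=0$ for small $\delta$.

In both cases $z$ vanishes on a strip below $t=\bar t$, which contradicts the
choice of $\bar t$.
\end{proof}

\begin{thm}[One-side observation]\label{obs}
Under \eqref{hyp}, local uniqueness holds in $C^m$. If in addition
$\rho(t_0)\ne0$, there are $\eps,C>0$ such that every solution of
\eqref{eq}--\eqref{ic} with $\|u\|_{C^m(R)}\le\eps$ and $N_{m+1}(u)<\infty$
satisfies
\begin{equation}\label{ineq}
\|(\varphi,\psi)\|_{C^m[0,L]\times C^{m-1}[0,L]}\le CN_{m+1}(u).
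\end{equation}
\end{thm}

\begin{proof}
Uniqueness follows from \eqref{diff} and Lemma \ref{uc}. Now assume
$\rho(t_0)\ne0$, and put
\[
\lambda=\|u\|_{C^m(R)},\qquad K=N_{m+1}(u)+\|u\|_{C^{m-1}(R)}+\lambda^2 .
\]

\emph{Step 1. If $\lambda$ is small and $N_{m+1}(u)\le\lambda$, then
$\lambda\le CK$.}
By Lemma \ref{gain}, $\|\omega\|_{C^m(J)}\le CK$. Let $Y=y^{(m)}$.
Differentiating \eqref{ode} $m-1$ times, we find
\begin{equation}\label{away}
|\rho Y|\le CK\quad\text{on }J.
\end{equation}
The function $\sigma(t)=P_p(t,y,y',\bar h)$ satisfies
$\|\sigma-\rho\|_{C^1(J)}\le C\lambda$. Where $\sigma\ne0$, the implicit
function theorem expresses $y'$ locally as a smooth function of
$(t,y,\bar h,\omega)$, so $y$ is $C^{m+1}$ there. Differentiating \eqref{ode}
$m$ times, we obtain
\begin{equation}\label{near}
|\sigma Y'+(m\rho'-\gamma)Y|\le C_1K\qquad\text{where }\sigma\ne0.
\end{equation}
Indeed, apart from the term containing $y^{(m+1)}$, which is included in
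$\sigma Y'$, the nonlinear part of \eqref{P} contributes $O(\lambda^2)$.

Each zero of $\rho$ in $J$ is an interior point of $J$. Fix a small closed
interval $J_*$ around it on which $\rho'$ and $m\rho'-\gamma$ have the same sign
and have absolute value at least $\mu>0$. Changing the sign inside \eqref{near}
if necessary, we may assume that both are positive. For small $\lambda$,
$\sigma$ is increasing on $J_*$ and has exactly one zero $\bar t$ there.

Suppose that $d:=\mu Y(t')-C_1K>0$ at some $t'\in J_*\setminus\{\bar t\}$. By
\eqref{near}, $\sigma Y'\le-d$ wherever $Y\ge Y(t')$ and $t\ne\bar t$. Hence $Y$
increases as $t$ moves from $t'$ toward $\bar t$, and all along the way
\[
|Y'|\ge \frac d{|\sigma|}\ge\frac d{C|t-\bar t|}.
\]
This is impossible, since $Y$ is bounded. The same argument applies to $-Y$.
Therefore $|Y|\le C_1K/\mu$ on $J_*$. Together with \eqref{away}, this gives
$\|y\|_{C^m(J)}\le CK$.

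By (S), the state at $t=\wT$ is bounded by $CN_m(u)$ in $C^m\times C^{m-1}$. By
(B), with boundary values $a$ and $y$, we get
$\|u\|_{C^m(J\times[0,L])}\le CK$. By (F), the same bound holds on $R$.

\emph{Step 2. Removal of the lower order terms.}
If \eqref{ineq} fails for all $\eps$ and $C$, there are solutions $u_n$ with
$0<\lambda_n=\|u_n\|_{C^m(R)}\to0$ and $N_{m+1}(u_n)/\lambda_n\to0$. A
subsequence of $u_n/\lambda_n$ converges to some $z$, strongly in $C^{m-1}(R)$
and weakly-$*$ in $W^{m,\infty}(R)$. The limit solves $\mathcal Lz=0$, with
$z=z_x=0$ on $x=0$ and $z_x+\beta z_t=0$ on $x=L$. By Lemma \ref{uc}, $z=0$. On
the other hand, Step 1 gives $1\le C\|z\|_{C^{m-1}(R)}$, a contradiction.
\end{proof}

\begin{thm}[Optimality of the loss]\label{loss}
Suppose that $t_0+T>t_2$ and that $(t_0,t_1]$ contains a matching time $t_*$.
Let $0\le\theta<1$. There are no $\eps,C>0$ such that
\[
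\|(\varphi,\psi)\|_{C^m\times C^{m-1}}\le CN_{m+\theta}(u)
\]
for all $C^\infty$ solutions with $h=\bar h=0$ and $\|u\|_{C^m(R)}\le\eps$.
\end{thm}

\begin{proof}
Let $\varphi,\psi\in C_c^\infty(0,L)$, and let $u_\lambda$ be the solution with
initial data $\lambda(\varphi,\psi)$ and $h=\bar h=0$. As $\lambda\to0$,
$u_\lambda/\lambda$ is bounded in $C^{m+2}$, so it converges in $C^{m+1}$ to the
solution of the linearized problem. It is thus enough to disprove the inequality
for $\mathcal Lz=0$ with such data.

Take $0\ne\chi\in C_c^\infty(-1,0)$ and $y_n(t)=n^{-m}\chi(n(t-t_*))$. Define
$z_n$ by $(D^0_+-\gamma)z_n=0$ and $z_n(t,L)=y_n(t)$, with $z_n=0$ off the
characteristics which meet $\operatorname{supp}y_n\times\{L\}$. For large $n$,
the function $z_n$ vanishes in $R$ near $x=0$ and near $(t_0,L)$. Moreover
\[
\|z_n\|_{C^j(R)}\le C_jn^{j-m},\qquad \|z_n(t_0,\cdot)\|_{C^m}\ge1/C .
\]
By \eqref{laplace}, $\mathcal Lz_n=-\alpha_2z_n$. On $x=L$,
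\[
e_n:=\partial_xz_n+\beta\partial_tz_n=(\gamma y_n-\rho y_n')/c_0 .
\]
Since $\rho=O(1/n)$ on the support of $y_n$, we have
$\|e_n\|_{C^j}\le C_jn^{j-m}$.

Solve $\mathcal L\zeta_n=\alpha_2z_n$ forward, with zero initial data, $h=0$ and
$\bar h=-e_n$. All data vanish near the two corners, and
$\|\zeta_n\|_{C^{j+1}(R)}\le C_jn^{j-m}$. Then $z_n+\zeta_n$ solves the
homogeneous linear problem and has the same initial data as $z_n$. It satisfies
$N_m\le C/n$ and $N_{m+1}\le C$. By interpolation,
$N_{m+\theta}(z_n+\zeta_n)\le Cn^{\theta-1}\to0$.
\end{proof}

\section{Invisible solutions and necessity of the condition}

We use Krasnoselskii's fixed point theorem \cite{Kras} in the following form.
Let $\mathcal B$ be a nonempty closed convex subset of a Banach space. On
$\mathcal B$, let $\mathcal T_1$ be a contraction and let $\mathcal T_2$ be
continuous with relatively compact range. If
$\mathcal T_1\mathcal B+\mathcal T_2\mathcal B\subset\mathcal B$, then
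$\mathcal T_1+\mathcal T_2$ has a fixed point.

\begin{thm}[Invisible solutions]\label{invisible}
Let $t_*\in(t_0,t_1]$, $t_*<t_0+T$, be a simple matching time of index
$\kappa>m$, and suppose that $\rho\ne0$ on $[t_0,t_*)$. Then for small
$|\lambda|$ there are solutions $u_\lambda\in C^m(R)$ of
\eqref{eq}--\eqref{bcL}, with pairwise different initial data, such that
\[
h=\bar h=k=0,\qquad u_\lambda=0\ \text{ for }t\ge t_*,\qquad
\|u_\lambda\|_{C^m(R)}\le C|\lambda| .
\]
\end{thm}

\begin{proof}
We take $t_*=0$ and put $\theta=\kappa-m>0$. Only the values of $c$ and $f$ over
$R$ matter, so we may continue them to later times with $c_0$ bounded below by a
positive constant. Let $\Gamma$ be the curve $dx/dt=c_0$ which ends at $(0,L)$.
Since $t_*\le t_1$, the side $x=0$ of $R$ lies on or to the left of $\Gamma$.
Let $0<\delta<\min\{1,|t_0|\}$. In Steps 1--3 the constants do not depend on
$\delta$.

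\emph{Step 1. The model operator.}
Introduce the Banach spaces
\begin{align*}
X&=\{y\in C^m[-\delta,0]:\ y^{(j)}(0)=0,\ j\le m\},\\
X_1&=\{E\in C^{m-1}[-\delta,0]:\ E^{(j)}(0)=0,\ j\le m-1,\ \
E^{(m-1)}(t)=o(|t|)\},
\end{align*}
with norms $\|y\|=\max|y^{(m)}|$ and $[E]=\sup|E^{(m-1)}(t)/t|$. For $E\in X_1$
put
\[
\eta(t)=|t|^{1+\theta}\int_{-\delta}^t
\frac{E^{(m-1)}(\tau)}{\tau|\tau|^{1+\theta}}\,d\tau .
\]
Then $t\eta'-(1+\theta)\eta=E^{(m-1)}$, $|\eta|\le[E]\,|t|/\theta$ and
$\eta=o(|t|)$. Hence $|\eta'|\le(2+1/\theta)[E]$, and $\eta'\to0$ as $t\to0$.
Let $\mathcal KE$ be the element of $X$ whose derivative of order $m-1$ is
$\eta$. Then
\begin{equation}\label{K}
(t\partial_t-\kappa)\mathcal KE=E,\qquad
(\mathcal KE)^{(m-1)}(-\delta)=0,\qquad
\|\mathcal KE\|\le(2+1/\theta)[E].
\end{equation}
Since $\kappa>m$, the function $y_0=|t|^\kappa/\|\,|t|^\kappa\|$ belongs to $X$.
It is annihilated by $t\partial_t-\kappa$. Let $\mathcal B$ be the closed ball
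of radius $2|\lambda|$ about $0$ in $X$.

\emph{Step 2. The local terms.}
Put $\mathcal E_1(y)=ty'-\kappa y-P(t,y,y',0)/\rho'(0)$. By \eqref{P} and
$\gamma(0)=\kappa\rho'(0)$,
\[
\mathcal E_1(y)=t^2p_1(t)y'+tp_0(t)y+\sum_{i,j=0}^1p_{ij}(t,y,y')\,y^{(i)}y^{(j)}
\]
with smooth coefficients. Elements of $X$ and $X_1$ satisfy
$|y^{(j)}|\le|t|^{m-j}\|y\|$ and $|E^{(j)}|\le|t|^{m-j}[E]$. By Leibniz' rule,
the following products lie in $X_1$, and for $i,j\in\{0,1\}$,
\[
[\phi E]\le C\|\phi\|_{C^{m-1}}[E],\qquad
[t^2y']+[ty]\le C\delta\|y\|,\qquad
[y^{(i)}\tilde y^{(j)}]\le C\|y\|\,\|\tilde y\| .
\]
Thus $\mathcal E_1:\mathcal B\to X_1$ vanishes at $0$ and has Lipschitz constant
at most $C(\delta+|\lambda|)$.

\emph{Step 3. The reflected wave.}
Extend $y\in\mathcal B$ by zero to $t>0$. For $t\ge-\delta$, let $u[y]$ be the
solution of (B) which vanishes for $t\ge0$ and takes the values $0$ at $x=0$ and
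$y$ at $x=L$. Then $\|u[y]\|_{C^m}\le C\|y\|$. Comparing it with the zero
solution by \eqref{diff}, we see that $u[y]$ vanishes to the left of $\Gamma$.
In particular, its Cauchy data on $x=0$ are zero. Since $u[y]$ vanishes for
$t\ge0$, its $C^{m-1}$ norm over the times later than $t$ is at most
$C|t|\,\|y\|$.

Let $\omega[y]$ be the corresponding trace of $W$, and put
$\mathcal E_2(y)=\omega[y]/\rho'(0)$. We apply Lemma \ref{gain} with $M=0$,
$t'=t$ and a fixed large $t''$. It shows that $E=\mathcal E_2(y)$ is of class
$C^m$ and that
\[
|E^{(m)}(t)|\le C|t|\,\|y\|\qquad(-\delta\le t\le0).
\]
Also $E=0$ for $t\ge0$. Hence $E\in X_1$ and $[E]\le C\delta\|y\|$, and the
functions $E^{(m-1)}(t)/t$ are uniformly Lipschitz. By the Arzel\`a--Ascoli
theorem, $\mathcal E_2(\mathcal B)$ is relatively compact in $X_1$.

If $y_n\to y$ in $\mathcal B$, then $u[y_n]\to u[y]$ in $C^1$ by \eqref{diff}
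and Lemma \ref{semi}. So $\mathcal E_2(y_n)\to\mathcal E_2(y)$ uniformly, and by
compactness also in $X_1$. Thus $\mathcal E_2$ is continuous.

\emph{Step 4. Conclusion.}
Fix $\delta$ small. For small $|\lambda|$, Krasnoselskii's theorem applies to
$\mathcal T_1=\lambda y_0+\mathcal K\mathcal E_1$ and
$\mathcal T_2=\mathcal K\mathcal E_2$. By \eqref{K}, a fixed point $y$ satisfies
$ty'-\kappa y=\mathcal E_1(y)+\mathcal E_2(y)$. This is \eqref{ode} with
$\bar h=0$, so $u[y]$ satisfies \eqref{bcL} for $t\ge-\delta$. Different values
of $\lambda$ give different solutions, because
$y^{(m-1)}(-\delta)=\lambda y_0^{(m-1)}(-\delta)$.

Since $\rho\ne0$ on $[t_0,-\delta]$, we can continue $u[y]$ down to $t=t_0$ by
(B), with $u=0$ at $x=0$ and $u_x+\beta u_t=0$ at $x=L$. The data at $t=-\delta$
are compatible, because $u[y]$ is a $C^m$ solution with the same boundary
conditions. The resulting solution $u_\lambda$ is $O(|\lambda|)$ in $C^m(R)$ and
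still vanishes to the left of $\Gamma$. Hence $a=b=0$, that is, $h=k=0$. By
uniqueness for (F), different solutions have different initial data.
\end{proof}

Two kinds of inadmissible matching times remain: those with $\rho'=0$, and those
with $\kappa=m$. We treat them under the condition
\begin{equation}\label{gnl}
g:=(c_v-cc_w)(t_*,L,0)\ne0,
\end{equation}
which says that the rightward characteristic field is genuinely nonlinear at
that point. The idea is to perturb $\rho$ and $\gamma$ by a small background
solution.

\begin{thm}[Nonlinear nonuniqueness]\label{nonlinear}
Let $t_*$ be a matching time which is not $m$-admissible, and assume
\eqref{gnl}. Take $t_0=t_*$. For all $T,\eps>0$ there are two solutions of
\eqref{eq}--\eqref{bcL}, of norm less than $\eps$ in $C^m(R)$, which have
different initial data, $h=0$, and the same $\bar h$ and $k$. If
$\gamma(t_*)\ne0$, one can take $\bar h=0$.
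\end{thm}

\begin{proof}
Let $t_*=0$. For small parameters $\nu,\mu,\ell$, put
\[
y(t)=\nu t+\tfrac12\mu t^2,\qquad \bar h(t)=\ell t .
\]
Solve (S) from $x=L$, $|t|\le1$, with $(u,u_x)=(y,\bar h-\beta y')$. This gives
a smooth solution $u^*$ which satisfies \eqref{bcL} and is defined in a fixed
one-sided neighbourhood of $(0,L)$. Multiply $(u^*,u^*_t)(0,\cdot)$ by a fixed
cut-off function which equals $1$ near $x=L$ and has small support. Solve (F)
with these initial data, with $h=0$ and with the above $\bar h$. The data are
compatible to all orders. We obtain $\bar u\in C^\infty(R)$ with
$\|\bar u\|_{C^m}\le C(|\nu|+|\mu|+|\ell|)$, and $\bar u=u^*$ in a fixed
neighbourhood of $(0,L)$ in $R$.

The function $\bar u+z$ solves \eqref{eq} if and only if $z$ solves the equation
of the same form with coefficients
\[
\hat c(t,x,U)=c(\bar U+U),\qquad
\hat f(t,x,U)=f(\bar U+U)-f(\bar U)
+\big(c^2(\bar U+U)-c^2(\bar U)\big)\bar u_{xx}.
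\]
Let $\hat\rho(t)$ and $\hat\gamma(t)$ be the functions \eqref{rho} and
\eqref{gamma} of this equation. For small $t\ge0$ they are determined by the
derivatives of $u^*$ of order at most two on $x=L$. Hence they extend to smooth
functions of $(t,\nu,\mu,\ell)$ near the origin.

Let $\nu=0$. At $(0,L)$ we then have $c=1/\beta$ and
\[
\bar U=0,\qquad \bar u_{tt}=\mu,\qquad \bar u_{tx}=\ell-\beta\mu,\qquad
\bar u_{xx}=\beta^2\mu .
\]
At the same point, and for $U=0$,
\begin{gather*}
\hat c_t=c_t+c_v\bar u_{tx}+c_w\bar u_{tt},\qquad
\hat c_x=c_x+c_v\bar u_{xx}+c_w\bar u_{tx},\\
\hat f_v=f_v+2cc_v\bar u_{xx},\qquad \hat f_w=f_w+2cc_w\bar u_{xx}.
\end{gather*}
Substitution gives, at $t=\nu=0$,
\begin{equation}\label{shift}
\hat\rho=0,\qquad
\hat\rho'=\rho'+\beta^2g\mu-\beta c_v\ell,\qquad
\hat\gamma=\gamma-\tfrac12\beta g\ell .
\end{equation}
For general $\nu$ we have $\bar U(0,L)=(0,-\beta\nu,\nu)$. Therefore
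$\partial_\nu\hat\rho=\beta^2g\ne0$ at $t=\nu=0$.

Since $t_*$ is not $m$-admissible, $\rho'(0)$ lies in the closed interval with
endpoints $0$ and $\gamma(0)/m$. If $\gamma(0)\ne0$, take $\ell=0$ and choose
$\mu$, as small as we wish, so that $\hat\rho'(0)$ lies in the open interval. If
$\gamma(0)=0$, then $\rho'(0)=0$. In this case take a small $\ell\ne0$ and
choose $\mu=O(\ell)$ so that $\hat\rho'(0)=\hat\gamma(0)/(2m)$. Both choices are
possible by \eqref{gnl} and \eqref{shift}. In both cases $t=0$ is, for $\nu=0$,
a simple zero of $\hat\rho$ of index greater than $m$.

Now fix $\mu$ and $\ell$, and vary $\nu$. By the implicit function theorem,
$\hat\rho$ has a unique zero $\hat t(\nu)$ near $0$, and $d\hat t/d\nu\ne0$ at
$\nu=0$. For small $\nu$ of the appropriate sign, $\hat t(\nu)$ is positive and
as small as we wish. It is then the first zero of $\hat\rho$ in $t\ge0$, it is
simple, and its index exceeds $m$. Theorem \ref{invisible}, applied to the
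equation for $z$, gives an arbitrarily small $z\in C^m(R)$ with nonzero initial
data and $h=\bar h=k=0$. The two required solutions are $\bar u$ and
$\bar u+z$.
\end{proof}

\begin{thm}[Necessary and sufficient condition]\label{criterion}
Suppose that $t_2<\infty$ for every $t_0\in\mathbb R$, and that \eqref{gnl}
holds at every matching time. The following are equivalent:
\begin{itemize}
\item[\rm(a)] for every $t_0$, local uniqueness holds in $C^m$ for some $T>0$;
\item[\rm(b)] for every $t_0$, local uniqueness holds in $C^m$ for all
$T>t_2-t_0$;
\item[\rm(c)] every matching time satisfies \eqref{adm}.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{obs} shows that (c) implies (b). Clearly (b) implies (a). Theorem
\ref{nonlinear} shows that (a) implies (c).
\end{proof}

\section{Remarks}

\begin{rem}
Fix $t_0$ and $T>t_2-t_0$. If all matching times in $[t_0,t_1]$ are simple,
Theorem \ref{obs} gives local uniqueness in $C^m$ for all large $m$. Suppose
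that there is exactly one, that it differs from $t_0$, and that it is simple
with $\kappa\ne m$. Then, by Theorems \ref{obs} and \ref{invisible}, local
uniqueness holds in $C^m$ if and only if $\kappa<m$. This does not require
\eqref{gnl}, so it applies to linear equations as well.

Theorem \ref{criterion}, by contrast, concerns all initial times together. For a
single $t_0$ we do not claim that \eqref{hyp} is necessary. For instance, our
results do not decide the case in which an admissible matching time precedes an
inadmissible one in $[t_0,t_1]$.
\end{rem}

\begin{rem}
Theorem \ref{nonlinear} applies to autonomous equations at the value of $\beta$
excluded in the autonomous theory. Consider
\[
u_{tt}-c^2(u_x)u_{xx}+u_t=0,\qquad c'(0)\ne0,\qquad\beta=1/c(0).
\]
Here $\rho\equiv0$ and $\gamma=-1/2$. Hence local uniqueness fails in every
$C^m$ and for every $T$, even with $h=\bar h=0$.

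Nevertheless, solutions of the linearized problem are determined by the
observation when $T>2L/c(0)$. To see this, let $z$ be a solution with
$h=\bar h=k=0$, define $\bar t$ as in Lemma \ref{uc}, and suppose that
$\bar t>t_0$. By \eqref{laplace}, $W=D^0_+z-\gamma z$ satisfies
$D^0_-W=\alpha_1W+\alpha_2z$, and $W=-\gamma z$ on $x=L$. On the strip
$\bar t-\tau\le t\le\bar t$, integration along the two families of
characteristics gives $\sup|W|\le C\tau\sup|z|$ and $\sup|z|\le C\sup|W|$. So
$z=0$ there for small $\tau$, a contradiction. In this example the loss of
uniqueness is therefore a purely nonlinear effect.
\end{rem}

\begin{rem}
A variable damper $u_x+\beta(t)u_t=\bar h$, with $\beta$ smooth and positive, is
reduced to $\beta=1$ by the change of time $d\tilde t=dt/\beta(t)$. This change
preserves the form of \eqref{eq} and of the first three conditions in
\eqref{bc0}. With these conditions at $x=0$, our theorems thus also cover a
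medium of constant speed whose damper is tuned through the absorbing value.
\end{rem}

\begin{rem}
As in \cite[Section 5]{GW}, the results apply to radial waves in a shell
$r_1\le|x|\le r_2$ of $\mathbb R^n$, $n\ge2$. Consider $u_{tt}=c^2(t)\Delta u$,
observed on the inner sphere and damped on the outer one. At a simple matching
time, \eqref{kappa} gives
\[
\kappa=\frac12+\frac{(n-1)c^2(t_*)}{2r_2\,c'(t_*)} .
\]
If $0<3r_2c'(t_*)<(n-1)c^2(t_*)$, there are invisible radial $C^2$ solutions
starting shortly before $t_*$. Here the curvature of the boundary plays the role
that interior damping played in Section 2.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AYB} S. Seyed Allaei, Z.-W. Yang and H. Brunner, Existence, uniqueness
and regularity of solutions to a class of third-kind Volterra integral
equations, J. Integral Equations Appl. 27 (2015), 325--342.

\bibitem{BG} M. S. Baouendi and C. Goulaouic, Cauchy problems with
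characteristic initial hypersurface, Comm. Pure Appl. Math. 26 (1973), 455--475.

\bibitem{CHOS} J.-M. Coron, L. Hu, G. Olive and P. Shang, Boundary stabilization
in finite time of one-dimensional linear hyperbolic balance laws with
coefficients depending on time and space, arXiv:2004.12594.

\bibitem{GW} L. Guo and Z. Wang, Exact boundary observability for nonautonomous
quasilinear wave equations, arXiv:0907.1760.

\bibitem{HO} L. Hu and G. Olive, Minimal time for the exact controllability of
one-dimensional first-order linear hyperbolic systems by one-sided boundary
controls, arXiv:1901.06005.

\bibitem{HOsurvey} L. Hu and G. Olive, Control of 1D first-order linear
hyperbolic systems: a brief survey, arXiv:2610.00139.

\bibitem{HOX} L. Hu, G. Olive and Z. Xin, Minimal control time of some 1D
first-order linear hyperbolic systems with row rank deficient boundary coupling
matrix, arXiv:2610.00140.

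\bibitem{Kras} M. A. Krasnoselskii, Two remarks on the method of successive
approximations, Uspekhi Mat. Nauk 10 (1955), 123--127.

\bibitem{Lax} P. D. Lax, Development of singularities of solutions of nonlinear
hyperbolic partial differential equations, J. Math. Phys. 5 (1964), 611--613.

\bibitem{Li} T. Li, Exact boundary observability for 1-D quasilinear wave
equations, Math. Methods Appl. Sci. 29 (2006), 1543--1553.

\bibitem{Libook} T. Li, Controllability and Observability for Quasilinear
Hyperbolic Systems, AIMS Series on Applied Mathematics 3, 2010.

\bibitem{LU} F. E. Lomovtsev and E. V. Ustilko, Mixed problem for the
two-velocity wave equation with characteristic oblique derivative at the
endpoint of a semibounded string, Mat. Zametki 116 (2024), 411--429.

\bibitem{Majda} A. Majda, Disappearing solutions for the dissipative wave
equation, Indiana Univ. Math. J. 24 (1975), 1119--1133.

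\bibitem{RT} J. Rauch and M. Taylor, Exponential decay of solutions to
hyperbolic equations in bounded domains, Indiana Univ. Math. J. 24 (1974),
79--86.

\bibitem{Vainikko} G. Vainikko, Cordial Volterra integral equations 1, Numer.
Funct. Anal. Optim. 30 (2009), 1145--1172.

\bibitem{Wang} Z. Wang, Exact controllability for nonautonomous first order
quasilinear hyperbolic systems, Chinese Ann. Math. Ser. B 27 (2006), 643--656.

\end{thebibliography}

\end{document}
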